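\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\iu}{\mathrm i}
\newcommand{\e}{\mathrm e}
\newcommand{\cI}{\mathcal I}
\newcommand{\ff}{\mathbf f}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{tr}

\begin{document}
\title{Spectral identifiability of noisy Hawkes processes\\ in any dimension}
\author{Claude}
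\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noisy Hawkes process is the unlabelled union of a Hawkes process and an independent Poisson process. Its parameters can be estimated from its spectral density, provided that this density determines them. Bonnet, Cheysson, Martinez Herrera and Sangnier proved that it does for bivariate exponential kernels when the interaction matrix is known to follow one of four triangular patterns, and left the general case open. We settle the problem for their exponential model in every dimension, with no prior knowledge of the interaction matrix. The set of parameters sharing a spectral density is described explicitly. It is infinite exactly when the kernel has rank one and a single decay rate on each connected component of the interaction graph. Otherwise its size is at most linear in the dimension, and this order is attained. In dimension at least two it is a single point for almost every parameter, and the spectral estimator is then consistent. We also give nonparametric results. The spectral density identifies the model if one non-Poisson subprocess has a self-excitation kernel vanishing at the origin, or if the kernels are non-increasing and one edge is missing between connected non-Poisson subprocesses. The latter result contains the four bivariate patterns as special cases.
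\end{abstract}

\section{Introduction}

Hawkes processes \citep{Hawkes1971a,Hawkes1971b} describe events that make further events more likely, such as earthquakes, trades or neuronal spikes. Recordings of such events often contain false detections. A natural model for these is the superposition of an independent Poisson process \citep{Lund2000}. As the origin of each point is unknown, the likelihood of the resulting process is intractable, and \citet{Bonnet2024} proposed to estimate its parameters from its spectral density.

This requires the spectral density to determine the parameters. \citet{Bonnet2024} showed that it does not for a univariate exponential kernel, whereas it does for a rectangular one. Their main multivariate result (Proposition~4.3 there) is that the bivariate exponential model is identifiable once the interaction matrix is restricted to four triangular patterns. It does not cover two subprocesses that excite each other, the model with an unrestricted interaction matrix, or any dimension above two. They leave a general result as an open problem.

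In this paper we solve that problem. The starting point is an identity that compares, at the time origin, two kernels producing the same spectral density (Section~\ref{sec:spectral}). It extends the result of \citet{Bonnet2024} to any dimension and to kernels of unknown shape (Section~\ref{sec:general}). For exponential kernels, it leads to a necessary and sufficient condition for identifiability at every parameter of the unrestricted model (Theorems~\ref{thm:class} and~\ref{thm:main}). For instance, if the decay rates are distinct and no subprocess is Poisson, a parameter is identifiable if and only if there is at least one cross-interaction. We then treat unequal noise levels (Section~\ref{sec:unequal}) and the asymptotics of the spectral estimator (Section~\ref{sec:asymptotics}). The longer proofs are in the appendices.

\subsection{Mathematical setting}\label{sec:setting}

Let $H=(H_1,\dots,H_d)$ be a stationary Hawkes process with intensities
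\[
\lambda_i^H(t)=\mu_i+\sum_{j=1}^d\int_{(-\infty,t)}h_{ij}(t-s)\,H_j(\dd s),\qquad \mu_i>0 .
\]
Throughout, the kernels $h_{ij}$ are nonnegative, vanish on $(-\infty,0)$, belong to $L^1\cap L^2$ and have a finite right limit $h_{ij}(0^+)$. Kernels that are equal almost everywhere are identified. The matrix $S=(\|h_{ij}\|_1)$ has spectral radius less than one. We write $m=(I_d-S)^{-1}\mu$ for the vector of mean intensities and $M=\diag(m)$.

One observes $N=H+P$, where $P$ is independent of $H$ and consists of $d$ independent Poisson processes with intensity $\lambda_0>0$. With $\tilde h(\nu)=\int h(t)\e^{-2\pi\iu\nu t}\dd t$, the spectral density of $N$ is \citep{Hawkes1971b,Bonnet2024}
\begin{equation}\label{eq:spectrum}
\ff^N_\theta=\ff^H_\theta+\lambda_0I_d,\qquad
\ff^H_\theta(\nu)=\bigl(I_d-\tilde h(\nu)\bigr)^{-1}M\bigl(I_d-\tilde h(-\nu)^\top\bigr)^{-1},
\end{equation}
where $\theta=(\mu,h,\lambda_0)$. We write $\theta\sim\theta'$ when $\ff^N_\theta=\ff^N_{\theta'}$, and a prime marks the quantities attached to $\theta'$. A \emph{model}, that is a set of parameters, is \emph{identifiable} if $\theta\sim\theta'$ implies $\theta=\theta'$ within it.

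The \emph{interaction graph} has an edge $j\to i$ when $h_{ij}\ne0$, loops included. Its \emph{components} are the connected components obtained by forgetting orientations. Each vertex counts as one of its own ancestors. A \emph{source} is a vertex with no incoming edge, so that the corresponding subprocess is Poisson. The set of all other vertices is denoted by $\cI$. Finally, $V$ is the smallest subspace of $\RR^d$ that contains the columns of $h(t)$ for almost every $t$. It is contained in the coordinate subspace $\RR^{\cI}$, and it is the direct sum of the spaces $V_C=V\cap\RR^C$ over the components $C$.

\subsection{Related works}

Without noise, a Hawkes process is determined by its first two moments \citep{Bacry2016}. The proof rests on the Wiener--Hopf equation of \citet{Hawkes1971a}, which is our basic tool too. The asymptotic theory of spectral estimators was developed by \citet{Cheysson2022} for count data, by \citet{Yang2024} for spatial point processes and by \citet{Tang2026} for multivariate Hawkes processes. These limit theorems take identifiability as an assumption. Recently, \citet{Jung2026} constructed Hawkes processes with the same spectrum as processes driven by a latent common signal, and obtained generic local identification in dimensions two and three from third-order cumulants. Their latent signal enters the baseline, so its events have offspring, unlike the noise considered here. For superposed Poisson noise, we know of no spectral identifiability result beyond those of \citet{Bonnet2024}.

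The problem has a classical counterpart in time series observed with measurement error \citep{Pagano1974,AndersonDeistler1984,Komunjer2014}, where isolated pairs of equivalent models are also known to occur \citep{Bottegal2011}. Two of our devices come from time series analysis: the recovery of the drift matrix from covariances at positive lags, and the Lyapunov equations of linear filtering \citep{AndersonMoore1979}. For $d=1$, Proposition~\ref{prop:compact} is a continuous-time analogue of the identifiability of an autoregression plus white noise. What is specific to Hawkes processes is that the kernels are nonnegative and $M$ is diagonal. The graph conditions and the classification below depend on both facts.

\section{Spectral analysis}\label{sec:spectral}

\subsection{The covariance density}

Let $\psi=\sum_{n\ge1}h^{*n}$. This function is integrable, and it is square integrable because $\psi=h+h*\psi$. Put $\check\psi(t)=\psi(-t)^\top$ and
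\begin{equation}\label{eq:c}
c=\psi M+M\check\psi+\psi*(M\check\psi).
\end{equation}
Then $c\in L^1\cap L^2$, $c(-t)=c(t)^\top$ and $\ff^H_\theta=M+\tilde c$. By the Riemann--Lebesgue lemma,
\begin{equation}\label{eq:equiv}
\theta\sim\theta'\iff c'=c\ \text{ and }\ M'=M-\tau I_d,\qquad\text{where }\tau=\lambda_0'-\lambda_0 .
\end{equation}
Equation~\eqref{eq:c} gives $c-hM-h*c=M\check\psi$, hence the Wiener--Hopf equation
\begin{equation}\label{eq:WH}
c(t)=h(t)M+(h*c)(t)\qquad\text{for almost every }t>0 .
\end{equation}
For real square-integrable matrix functions $a,b$ with $d$ columns and supported on $[0,\infty)$, define
\[
\langle a,b\rangle_\theta=\int_0^\infty(aM+a*c)\,b^\top\dd t=\int_\RR\tilde a\,\ff^H_\theta\,\tilde b^{*}\,\dd\nu .
\]
The matrix $\ff^H_\theta(\nu)$ is Hermitian and positive definite. Thus $\langle a,b\rangle_\theta^\top=\langle b,a\rangle_\theta$, and $\langle a,a\rangle_\theta$ is positive semidefinite and vanishes only for $a=0$. Equation~\eqref{eq:WH} reads
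\begin{equation}\label{eq:WHweak}
\langle h,b\rangle_\theta=\int_0^\infty c\,b^\top\dd t\qquad\text{for all }b .
\end{equation}

\begin{lemma}\label{lem:invariants}
The function $c$ determines the space $V$, the set $\cI$, the pairs of vertices that have a common ancestor, and the components.
\end{lemma}
\begin{proof}
Let $v\in\RR^d$. If $v^\top h=0$, then $v^\top c=0$ on $(0,\infty)$ by \eqref{eq:WH}. Conversely, if $v^\top c=0$ on $(0,\infty)$, then $\langle v^\top h,v^\top h\rangle_\theta=0$ by \eqref{eq:WHweak}, so $v^\top h=0$. Hence $V$ is the smallest subspace containing the columns of $c(t)$ for almost every $t>0$. A vertex $i$ is a source if and only if the basis vector $e_i$ is orthogonal to $V$.

With $Q=\sum_{n\ge0}S^n$, we have $\tilde c_{ij}(0)=\sum_kQ_{ik}m_kQ_{jk}$ for $i\ne j$. This is positive exactly when $i$ and $j$ have a common ancestor. The components are the classes of the transitive closure of that relation.
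\end{proof}

\subsection{Comparison of two noise levels}

\begin{proposition}\label{prop:key}
Let $\theta\sim\theta'$ and $\tau=\lambda_0'-\lambda_0$. The matrix $Y=h(0^+)M-h'(0^+)M'$ satisfies
\begin{equation}\label{eq:key}
Y=\tau\int_0^\infty h\,h'^\top\dd t=\tau\int_0^\infty h\,h^\top\dd t+\langle h'-h,\,h'-h\rangle_{\theta'} .
\end{equation}
In particular $Y$ is symmetric, and $\tau=0$ implies $\theta=\theta'$.
\end{proposition}
\begin{proof}
Put $g=h'-h$. By \eqref{eq:equiv}, $\langle a,b\rangle_{\theta'}=\langle a,b\rangle_\theta-\tau\int ab^\top$. Applying \eqref{eq:WHweak} to both parameters gives
\begin{equation}\label{eq:g}
\langle g,b\rangle_{\theta'}=\tau\int_0^\infty h\,b^\top\dd t\qquad\text{for all }b .
\end{equation}
Subtracting the two versions of \eqref{eq:WH} gives $hM-h'M'=g*c$ almost everywhere on $(0,\infty)$. The right-hand side is continuous, as a convolution of two $L^2$ functions. Letting $t\downarrow0$ and using \eqref{eq:WHweak} for $\theta'$, we obtain
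\[
Y=\int_0^\infty g\,c^\top\dd t=\langle h',g\rangle_{\theta'}^\top=\langle g,h'\rangle_{\theta'}=\langle g,h\rangle_{\theta'}+\langle g,g\rangle_{\theta'} .
\]
Now \eqref{eq:g} with $b=h'$ and with $b=h$ yields \eqref{eq:key}. If $\tau=0$, then $\langle g,g\rangle_{\theta'}=0$, so $h'=h$. Since $m'=m$, we also have $\mu'=\mu$.
\end{proof}

The case $\tau=0$ is the uniqueness result of \citet{Bacry2016}. For $\tau\ne0$, the identity shows that attributing fewer points to the noise forces the kernel to jump at the origin.

\section{The noisy Hawkes process with general kernels}\label{sec:general}

\subsection{Conditions at the origin}

\begin{definition}
The kernel $h$ is \emph{instantaneous} if $h_{ij}(0^+)>0$ whenever $h_{ij}\ne0$. The interaction graph is \emph{saturated} if $j\to i$ for all $i,j\in\cI$, equal or not, that lie in the same component.
\end{definition}

Kernels that are non-increasing on $(0,\infty)$ are instantaneous. This includes exponentials with a separate rate for each pair, their mixtures, and bounded power laws.

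\begin{theorem}[Identifiability in the nonparametric setting]\label{thm:nonparametric}
Let $d\ge1$ and let $\theta\sim\theta'$ be distinct, labelled so that $\lambda_0<\lambda_0'$. Then $h_{ii}(0^+)>0$ for every $i\in\cI$. If $h$ and $h'$ are instantaneous, the graph of $\theta$ is saturated. Consequently, each of the following models is identifiable:
\begin{enumerate}
\item the set of all $\theta$ such that $h_{ii}(0^+)=0$ for at least one vertex $i$ that is not a source;
\item the set of all $\theta$ with an instantaneous kernel and a graph that is not saturated.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nonparametric}.
\end{proof}

In neither model are the graph or the shapes of the kernels assumed to be known. The first one contains every non-null kernel that is continuous at the origin, such as gamma kernels with shape greater than one, log-normal kernels and delayed kernels. It also contains every non-empty network without self-excitation.

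The second model contains all of \citet[Proposition~4.3]{Bonnet2024}. Up to exchanging the two vertices, their patterns have an edge $1\to2$ and no edge $2\to1$, together with either no loop at $2$ or a loop at $1$. In the first case the loop at $2\in\cI$ is missing. In the second, both vertices are in $\cI$ and the edge $2\to1$ is missing. So none of these graphs is saturated.

\subsection{Compactly supported kernels}

A jump at the origin does not by itself prevent identification, as the rectangular kernel of \citet{Bonnet2024} shows. In fact only the compactness of its support is needed.

\begin{proposition}\label{prop:compact}
At most $d$ parameters with non-null, compactly supported kernels share the same spectral density. In particular, the univariate model made of all such kernels is identifiable.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:compact}, which also shows that the bound is attained for $d=2$.
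\end{proof}

\section{The multivariate exponential model}\label{sec:exponential}

\subsection{General setting}

We now take $h_{ij}(t)=\alpha_{ij}\beta_i\e^{-\beta_it}$ for $t\ge0$. Let $\Theta$ be the set of all $\theta=(\mu,\alpha,\beta,\lambda_0)$ such that $\mu_i,\beta_i,\lambda_0>0$, $\alpha_{ij}\ge0$ and $\alpha$ has spectral radius less than one. As in \citet{Bonnet2024}, we set $\beta_i=1$ when $i$ is a source, since this rate then plays no role. The \emph{class} of $\theta$ is $[\theta]=\{\theta'\in\Theta:\theta'\sim\theta\}$, and $\theta$ is \emph{identifiable in $\Theta$} if $[\theta]=\{\theta\}$.

Put
\[
B=\diag(\beta),\qquad A=B\alpha,\qquad K=B-A,
\]
so that $h(t)=\e^{-Bt}A$. The off-diagonal entries of $K$ are nonpositive and $Km=B\mu$ is positive. By Gershgorin's theorem applied to $M^{-1}KM$, the eigenvalues of $K$ have positive real parts. Moreover $\psi(t)=\e^{-Kt}A$, so \eqref{eq:c} becomes
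\begin{equation}\label{eq:cexp}
c(t)=\e^{-Kt}(AM+\Sigma)\quad(t>0),\qquad \Sigma=\int_0^\infty\e^{-Ku}AMA^\top\e^{-K^\top u}\dd u .
\end{equation}
Here $\Sigma$ is the unique solution of $K\Sigma+\Sigma K^\top=AMA^\top$.

The space $V$ is spanned by the columns of the matrices $B^kA$, $k\ge0$, and is invariant under $B$ and $K$. Its dimension $r$ is found by grouping the rows of $\alpha$ according to the value of $\beta_i$ and adding the ranks of the groups. Since $\partial_tc=-Kc$ on $(0,\infty)$ and the columns of $c$ span $V$ there,
\begin{equation}\label{eq:K}
c'=c\quad\Longrightarrow\quad V'=V\ \text{ and }\ K'=K\text{ on }V .
\end{equation}

\begin{definition}
The parameter $\theta$ is \emph{separable} if $\dim V_C\le1$ for every component $C$. Equivalently, on each component the kernel has the form $h_{ij}(t)=u_iw_j\e^{-bt}$. It is \emph{regular} if $V=\RR^{\cI}$, that is if non-null rows of $\alpha$ with a common decay rate are linearly independent.
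\end{definition}

In particular, $\theta$ is regular as soon as the rates $\beta_i$, $i\in\cI$, are distinct.

\subsection{Identifiability}

By Proposition~\ref{prop:key}, a class contains at most one parameter per noise level. Our first result says which levels occur and gives the corresponding parameters. Let $U$ be a matrix whose columns form a basis of $V$. For $\tau<m_{\min}=\min_im_i$, define
\begin{equation}\label{eq:defs}
\begin{aligned}
R_\tau&=(M-\tau I_d)^{-1}, &\qquad \Pi_\tau&=U(U^\top R_\tau U)^{-1}U^\top,\\
G_\tau&=AR_\tau\Pi_\tau, & Z_\tau&=BG_\tau+G_\tau B-AMR_\tau A^\top+\tau G_\tau R_\tau A^\top,
\end{aligned}
\end{equation}
with $\Pi_\tau=0$ if $r=0$. The entry $(\Pi_\tau)_{ii}$ is positive exactly when $i\in\cI$. Let $E_\tau$ be the diagonal matrix with entries $(Z_\tau)_{ii}/(\Pi_\tau)_{ii}$ for $i\in\cI$ and $0$ otherwise. All these matrices are rational functions of $\tau$.

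\begin{theorem}[Parameters sharing a spectral density]\label{thm:class}
Let $d\ge1$, $\theta\in\Theta$ and $\tau\ne0$. The class $[\theta]$ contains a parameter with noise level $\lambda_0+\tau$ if and only if $-\lambda_0<\tau<m_{\min}$ and the two following conditions hold.
\begin{enumerate}
\item The number $\tau$ solves
\begin{equation}\label{eq:criterion}
G_\tau=G_\tau^\top,\qquad Z_\tau=E_\tau\Pi_\tau .
\end{equation}
\item The diagonal of $B^2+\tau E_\tau$ is positive, and the formulas
\begin{equation}\label{eq:formulas}
\begin{gathered}
B'=(B^2+\tau E_\tau)^{1/2},\qquad A'=\bigl(AM-\tau G_\tau+(B'-B)\Pi_\tau\bigr)R_\tau,\\
\alpha'=B'^{-1}A',\qquad \mu'=(I_d-\alpha')(m-\tau\mathbf 1)
\end{gathered}
\end{equation}
give $\alpha'\ge0$ and $\mu'>0$ entrywise.
\end{enumerate}
That parameter is then given by \eqref{eq:formulas}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:class}.
\end{proof}

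Thus $\theta$ is identifiable in $\Theta$ exactly when no $\tau\ne0$ satisfies these conditions. Analysing \eqref{eq:criterion} gives the following classification.

\begin{theorem}[Identifiability in the multivariate setting]\label{thm:main}
Let $d\ge1$ and $\theta\in\Theta$.
\begin{enumerate}
\item If $\theta$ is separable, then $[\theta]$ contains a parameter for every noise level in a left neighbourhood of $\lambda_0$.
\item If $\theta$ is not separable, then $[\theta]$ has at most $2(d-r)+2\le2d-2$ elements.
\item If $\theta$ is regular and not separable, then $[\theta]$ has at most two elements. It equals $\{\theta\}$ unless the matrix $(\beta_i\alpha_{ij})_{i,j\in\cI}$ is symmetric and some source excites at least two subprocesses.
\end{enumerate}
In particular, if $r=d$, then $\theta$ is identifiable in $\Theta$ if and only if $\alpha$ is not diagonal.
\end{theorem}
\begin{proof}
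See Appendix~\ref{app:main}.
\end{proof}

The condition $r=d$ holds if $\alpha$ is invertible, and also if $\alpha$ has no null row and the rates are distinct. Hence almost every parameter is identifiable in $\Theta$ when $d\ge2$. In dimension two, the answer takes a simple form.

\begin{corollary}[Identifiability in the bivariate setting]\label{cor:bivariate}
Let $d=2$. A parameter is identifiable in $\Theta$ if and only if
\[
\alpha_{12}+\alpha_{21}>0,\qquad \alpha\text{ has no null row},\qquad\text{and}\qquad\bigl(\beta_1\ne\beta_2\ \text{ or }\ \det\alpha\ne0\bigr).
\]
Otherwise its class is infinite.
\end{corollary}
\begin{proof}
The last two conditions together mean that $r=2$. If $r\le1$ or $\alpha$ is diagonal, then $\theta$ is separable. Apply Theorem~\ref{thm:main}.
\end{proof}

\citet{Bonnet2024} observed in two simulated scenarios that the interaction matrix can be estimated without knowing its support. Both scenarios satisfy the conditions of Corollary~\ref{cor:bivariate}. On the other hand, a matrix whose only non-null entry is $\alpha_{21}$ is identifiable within their triangular patterns but not in $\Theta$.

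From dimension three on, finite classes with several elements do occur. For example, the parameters
\[
\mu=\bigl(\tfrac{19}7,\tfrac{19}7,10\bigr),\quad
\alpha=\frac17\begin{pmatrix}3&1&2\\1&3&2\\0&0&0\end{pmatrix},\quad
\beta=(7,7,1),\quad\lambda_0=1
\]
and
\[
\mu'=\bigl(\tfrac12,\tfrac12,5\bigr),\quad
\alpha'=\frac18\begin{pmatrix}4&1&4\\1&4&4\\0&0&0\end{pmatrix},\quad
\beta'=(8,8,1),\quad\lambda_0'=6
\]
are regular and form a class. Indeed $m=(13,13,10)$, and for $\tau=5$ one finds that $G_\tau$ is symmetric, $\Pi_\tau=\diag(8,8,0)$ and $Z_\tau=\diag(24,24,0)$. So the bound in item~3 of Theorem~\ref{thm:main} is attained. The bound in item~2 has the right order.

\begin{proposition}\label{prop:many}
For every $n\ge1$, there is a class with exactly $n+1$ elements in dimension $d=2n+1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:many}.
\end{proof}

\subsection{Unequal noise levels}\label{sec:unequal}

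In this subsection each $P_i$ has its own unknown intensity $\lambda_i>0$, so that $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ replaces $\lambda_0I_d$ in \eqref{eq:spectrum}. With $s=2\pi\iu\nu$, we have $(I_d-\tilde h)^{-1}=(sI_d+K)^{-1}(sI_d+B)$, and therefore
\begin{equation}\label{eq:polynomial}
(K+sI_d)\,\ff^N_\theta(\nu)\,(K^\top-sI_d)=-s^2(M+\Lambda)+s(\Lambda K^\top-K\Lambda)+B^2M+K\Lambda K^\top .
\end{equation}

\begin{proposition}\label{prop:unequal}
Consider the exponential model with unequal noise levels, and a parameter with $r=d$. Its spectral density determines $K$. It determines $\lambda_j$ if and only if $\alpha_{ij}>0$ for some $i\ne j$. It determines the whole parameter if and only if every subprocess excites some other subprocess.
\end{proposition}
\begin{proof}
The spectral density determines $c$, hence $K$ by \eqref{eq:K}. Let $\Delta=\Lambda'-\Lambda$. By \eqref{eq:polynomial}, two parameters with the same $K$ have the same spectral density if and only if
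\begin{equation}\label{eq:unequal}
M'=M-\Delta,\qquad K\Delta=\Delta K^\top,\qquad K^2\Delta=B^2M-B'^2M' .
\end{equation}
If $\Delta=0$, the parameters coincide. If $\Delta_{jj}\ne0$, the last equation gives $K^2e_j=\kappa e_j$ for a real $\kappa$. The eigenvalues of $K$ have positive real parts, so $\kappa>0$ and $K+\sqrt\kappa I_d$ is invertible. Hence $Ke_j=\sqrt\kappa\,e_j$, which means that $j$ excites no other subprocess.

Conversely, suppose that $Ke_j=K_{jj}e_j$. Take $\Delta=\delta e_je_j^\top$ and $M'=M-\Delta$, keep $\beta_i'=\beta_i$ for $i\ne j$, and set
\[
\beta_j'^2=K_{jj}^2+(\beta_j^2-K_{jj}^2)\frac{m_j}{m_j-\delta} .
\]
Then \eqref{eq:unequal} holds. Since $0<K_{jj}\le\beta_j$, we have $A'=B'-K\ge0$ for small $\delta$. Also $\mu'=B'^{-1}Km'>0$ for small $\delta$, so the new parameter is admissible.
\end{proof}

\begin{remark}
A remark following Proposition~4.3 in the revised version of \citet{Bonnet2024} states, without proof, that their Situations~3 and~4 remain identifiable with unequal noise levels. The construction above shows that they do not: one subprocess excites no other, and the construction preserves the support of $\alpha$.
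\end{remark}

\subsection{Asymptotic results}\label{sec:asymptotics}

We return to a common noise level. The process is observed on $[0,T]$ and its periodogram is $\mathbf I^T=J_TJ_T^*$, where $J_T(\nu)=T^{-1/2}\int_0^T\e^{-2\pi\iu\nu t}N(\dd t)$. Fix $\bar\nu>0$, put $\nu_k=k/T$, and let $\hat\theta_T$ maximise
\[
\ell_T(\theta)=-\frac1T\sum_{k=1}^{\lfloor\bar\nu T\rfloor}\Bigl\{\log\det\ff^N_\theta(\nu_k)+\Tr\bigl(\ff^N_\theta(\nu_k)^{-1}\mathbf I^T(\nu_k)\bigr)\Bigr\}
\]
over a compact set $\Theta_0\subset\Theta$ containing the true parameter $\theta^\star$. Our results combine with a limit theorem of \citet{Tang2026} as follows.

\begin{proposition}\label{prop:asymptotics}
If $\theta^\star$ is identifiable in $\Theta$, then $\hat\theta_T\to\theta^\star$ in probability. Assume moreover that $r=d$ at $\theta^\star$ and that $\theta^\star$ is interior to $\Theta_0$, where entries of $\alpha$ that vanish throughout $\Theta_0$ are not counted as coordinates. Then $\sqrt T(\hat\theta_T-\theta^\star)$ converges in distribution to a centred Gaussian vector.
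\end{proposition}
\begin{proof}
See Appendix~\ref{app:asymptotics}, where the invertibility of the information matrix is also proved.
\end{proof}

\section{Discussion}

We have determined, in any dimension, which parameters of the noisy exponential Hawkes model share a spectral density. The univariate failure of identifiability persists as a continuum only for separable parameters. The other failures are finite, and they require either linearly dependent rows with equal decay rates, or symmetric interactions together with a shared Poisson source. Beyond exponential kernels, the noise level is tied to the jump of the kernel at the origin, so that qualitative information about this jump can replace a parametric assumption.

Some cases are not covered. We have not classified saturated graphs when each pair has its own decay rate, nor parameters with $r<d$ when the noise levels are unequal. We do not know whether the bound of Proposition~\ref{prop:compact} is attained for $d\ge3$. It would also be useful to find the optimal rate for estimating $\lambda_0$ in the models of Theorem~\ref{thm:nonparametric}.

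\appendix

\section{Proof of Theorem~\ref{thm:nonparametric}}\label{app:nonparametric}

By Proposition~\ref{prop:key}, distinct equivalent parameters have distinct noise levels, so we may indeed assume $\tau=\lambda_0'-\lambda_0>0$. Since $h'\ge0$, we have $h_{ij}(0^+)m_j\ge Y_{ij}$. The second expression in \eqref{eq:key} gives, for $i\in\cI$,
\[
h_{ii}(0^+)m_i\ge Y_{ii}\ge\tau\sum_k\|h_{ik}\|_2^2>0 .
\]
This is the first assertion.

Assume now that $h$ and $h'$ are instantaneous. The first expression in \eqref{eq:key} reads $Y_{ij}=\tau\sum_k\int h_{ik}h'_{jk}\ge0$. Hence $h(0^+)M\ge h'(0^+)M'$ entrywise, and every edge of $\theta'$ is an edge of $\theta$. Write $i\approx j$ when $Y_{ij}>0$. This relation is symmetric, it is reflexive on $\cI$, and it has the following properties.
\begin{itemize}
\item[(a)] If $i\approx j$, then $j\to i$ in $\theta$.
\item[(b)] If $k\to i$ in $\theta$ and $k\to j$ in $\theta'$, then $i\approx j$. Indeed $h_{ik}$ and $h'_{jk}$ are both positive on a right neighbourhood of $0$.
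\item[(c)] If $i\approx k$ and $k\to j$ in $\theta'$, then $i\approx j$. This follows from (a) and (b).
\end{itemize}

We claim that $i\approx j$ whenever $i,j\in\cI$ have a common ancestor in $\theta$. By Lemma~\ref{lem:invariants}, they have a common ancestor $k$ in $\theta'$. Fix directed paths of $\theta'$ from $k$ to $i$ and from $k$ to $j$. If $k\in\cI$, then $k\approx k$. If $k$ is a source, both paths have a first edge, say $k\to i_1$ and $k\to j_1$. The first of these is also an edge of $\theta$, so $i_1\approx j_1$ by (b). In either case, (c) and symmetry allow us to move along one path and then along the other, which gives $i\approx j$.

The relation is transitive on $\cI$: if $i\approx k$ and $j\approx k$, then $k$ is a common ancestor of $i$ and $j$ in $\theta$ by (a). Finally, let $i,j\in\cI$ be joined by an undirected path of $\theta$. Two sources are never adjacent. So successive vertices of $\cI$ along the path are either adjacent or children of the same source, and in both cases they have a common ancestor. Thus $i\approx j$, and the graph of $\theta$ is saturated by (a).

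If one of the two models contained distinct equivalent parameters, the one with the lower noise level would violate the condition defining that model. \qed

\section{Proof of Proposition~\ref{prop:compact}}\label{app:compact}

Let $\theta\sim\theta'$ have non-null, compactly supported kernels, and let $\tau=\lambda_0'-\lambda_0$. The matrix
\[
F(\nu)=\ff^H_\theta(\nu)^{-1}=\bigl(I_d-\tilde h(-\nu)^\top\bigr)M^{-1}\bigl(I_d-\tilde h(\nu)\bigr)
\]
extends to an entire function of exponential type, and so does its counterpart $F'$. From $\ff^H_{\theta'}=\ff^H_\theta-\tau I_d$ we get $(I_d-\tau F)(I_d+\tau F')=I_d$ on $\RR$, hence on $\mathbb C$. So $\det(I_d-\tau F)$ has no zero, and by Hadamard's factorisation theorem it equals $\e^{a\nu+b}$. As $\nu\to+\infty$ it converges to $\det(I_d-\tau M^{-1})=\det M'/\det M\ne0$, which forces $a=0$. Therefore $\tau$ is a root of
\[
p(x)=\det\bigl(I_d-xF(0)\bigr)-\det\bigl(I_d-xM^{-1}\bigr),
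\]
a polynomial of degree at most $d$ that depends only on $\theta$.

If $p$ were null, $\ff^H_\theta(0)$ and $M$ would have the same eigenvalues, so $\Tr\tilde c(0)=0$. But \eqref{eq:c} gives $\Tr\tilde c(0)\ge\sum_{i,k}m_k\|h_{ik}\|_1^2>0$. So $\tau$ takes at most $d$ values, including $0$, and each value corresponds to at most one parameter by Proposition~\ref{prop:key}. \qed

\subsubsection*{The bound is attained for $d=2$.}

Let $w$ equal $1/4$ on $[0,1]$ and $0$ elsewhere. For a function $a$ supported on $[0,1]$, put $r_a(t)=\int a(u+t)a(u)\,\dd u$ for $t\in[0,1]$. The map $g\mapsto r_w+r_g$ sends the set of continuous functions from $[0,1]$ to $[0,1/4]$ into itself, and it is $1/2$-Lipschitz for the uniform norm. Its fixed point $g$, extended by zero, satisfies $|1-\tilde g|^2+|\tilde w|^2=1$.

Take $h_{11}=h_{12}=0$, $h_{21}=\sqrt2\,w/m_1$ and $h_{22}=g$, with $(m_1,m_2,\lambda_0)$ equal to $(2,2,1)$ or to $(1,1,2)$. The baselines $\mu_1=m_1$ and $\mu_2\ge(3m_2-\sqrt2)/4$ are positive. Both choices give $f^N_{11}=3$, $f^N_{21}=\sqrt2\,\tilde w/(1-\tilde g)$ and
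\[
f^N_{22}=\frac{m_2+2|\tilde w|^2/m_1}{|1-\tilde g|^2}+\lambda_0=\frac3{|1-\tilde g|^2}.
\]

\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

We drop the index $\tau$. The matrix $R^{1/2}\Pi R^{1/2}$ is the orthogonal projector onto $R^{1/2}V$. It follows that $\Pi$ is symmetric with range $V$, that $\Pi Rv=v$ for $v\in V$, and that $\Pi$ commutes with every real diagonal matrix preserving $V$. In particular,
\begin{equation}\label{eq:project}
YR\Pi=Y\qquad\text{for every symmetric $Y$ with columns in $V$.}
\end{equation}

\begin{lemma}\label{lem:algebra}
Assume that $G$ is symmetric, and let $D$ be a real diagonal matrix preserving $V$. Put $B'=B+D$, $Y=\tau G-D\Pi$ and $A'=(AM-Y)R$. Then $Y$ is symmetric with columns in $V$, the matrix $B'-A'$ coincides with $K$ on $V$, and
\begin{equation}\label{eq:algebra}
BY+YB'-\tau AA'^\top=\tau Z-(B'^2-B^2)\Pi .
\end{equation}
\end{lemma}
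\begin{proof}
The first claim holds because $D$ commutes with $\Pi$. Since $MR=I_d+\tau R$, we have $A'-A=(\tau A-Y)R$. By \eqref{eq:project}, $(A'-A)\Pi=\tau G-Y=D\Pi$, which is the second claim. Next, $ARG=ARG^\top=GRA^\top$, so $ARY=\tau GRA^\top-GD$. Therefore
\begin{align*}
\tau AA'^\top&=\tau AMRA^\top-\tau^2GRA^\top+\tau GD,\\
BY+YB'&=\tau BG+\tau GB+\tau GD-(B+B')D\Pi .
\end{align*}
Subtracting the first line from the second gives \eqref{eq:algebra}.
\end{proof}

\subsubsection*{The conditions are necessary.}

Let $\theta'\in[\theta]$ have noise level $\lambda_0+\tau$. By \eqref{eq:equiv}, $M'=R^{-1}$ and $-\lambda_0<\tau<m_{\min}$. By Proposition~\ref{prop:key}, $Y=AM-A'M'$ is symmetric and equals $\tau\int_0^\infty\e^{-Bt}AA'^\top\e^{-B't}\dd t$. Thus its columns are in $V$ and
\begin{equation}\label{eq:sylvester}
BY+YB'=\tau AA'^\top .
\end{equation}
By \eqref{eq:K}, the matrix $D=B'-B$ preserves $V$ and $(A'-A)\Pi=D\Pi$. Since $A'-A=(\tau A-Y)R$, Equation~\eqref{eq:project} gives $Y=\tau G-D\Pi$. As $\tau\ne0$, the matrix $G$ is symmetric.

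Now \eqref{eq:algebra} and \eqref{eq:sylvester} give $\tau Z=(B'^2-B^2)\Pi$. The diagonal of this identity shows that $B'^2-B^2=\tau E$ on $\cI$. The same holds at the sources, which are common to $\theta$ and $\theta'$ and at which both rates equal $1$. This proves \eqref{eq:criterion} and \eqref{eq:formulas}. The sign conditions hold because $\theta'\in\Theta$.

\subsubsection*{The conditions are sufficient.}

Assume \eqref{eq:criterion} and that the diagonal of $B^2+\tau E$ is positive. The columns of $Z=E\Pi$ are in $V$, so $E$ preserves $V$. So does $B'$, which is a polynomial in $B^2+\tau E$. Lemma~\ref{lem:algebra} applies with $D=B'-B$ and shows that $Y=\tau G-D\Pi$ satisfies \eqref{eq:sylvester}. Note that the signs of $\alpha'$ and $\mu'$ have not been used so far.

Assume now that $\alpha'\ge0$ and $\mu'>0$. The vector $m'=m-\tau\mathbf 1$ is positive and $\alpha'm'<m'$. So $\alpha'$ has spectral radius less than one, and $m'$ is the vector of mean intensities of $\theta'$. Using $A'M'=AM-Y$, its transpose and \eqref{eq:sylvester}, we get
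\begin{align*}
A'M'A'^\top-AMA^\top&=(AM-Y)A'^\top-A(M'A'^\top+Y)\\
&=\tau AA'^\top-YA'^\top-AY=KY+YK'^\top .
\end{align*}
The matrices $\Sigma$ and $Y$ are symmetric with columns in $V$, where $K'=K$. Hence
\[
K'(\Sigma+Y)+(\Sigma+Y)K'^\top=AMA^\top+KY+YK'^\top=A'M'A'^\top ,
\]
and $\Sigma'=\Sigma+Y$ by uniqueness. It follows that $A'M'+\Sigma'=AM+\Sigma$. This matrix has its columns in the invariant space $V$, so \eqref{eq:cexp} gives $c'=c$, and $\theta'\sim\theta$ by \eqref{eq:equiv}. By Lemma~\ref{lem:invariants} the two parameters have the same sources, and $\beta_i'=\beta_i=1$ there. Thus $\theta'\in\Theta$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first deal with the sign conditions when the noise level is lowered.

\begin{lemma}\label{lem:positive}
Let $\tau<0$ satisfy \eqref{eq:criterion}. If the diagonal of $B^2+\tau E_\tau$ is positive and $|\tau|\max_i\sum_k\alpha_{ik}<m_{\min}$, then $\alpha'\ge0$ in \eqref{eq:formulas}. Consequently, if \eqref{eq:criterion} holds for all $\tau<0$, then $[\theta]$ contains a parameter for every noise level in a left neighbourhood of $\lambda_0$.
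\end{lemma}
\begin{proof}
As noted in Appendix~\ref{app:class}, Equation~\eqref{eq:sylvester} holds whatever the signs of $\alpha'$ and $\mu'$. Together with $A'=(AM-Y)R_\tau$, it gives
\[
A'_{ij}=\frac{A_{ij}m_j}{m_j-\tau}+\frac{|\tau|}{(m_j-\tau)(\beta_i+\beta'_j)}\sum_kA_{ik}A'_{jk} .
\]
The last term is a linear map of $A'$ with nonnegative coefficients. For the entrywise maximum norm, its norm is at most $|\tau|\max_i\sum_k\alpha_{ik}/m_{\min}<1$. The Neumann series shows that $A'\ge0$.

For the last claim, $E_\tau$ is continuous at $0$, so $(B',A',\mu')\to(B,A,\mu)$ as $\tau\to0$. All the conditions of Theorem~\ref{thm:class} thus hold for negative $\tau$ close to $0$.
\end{proof}

\subsubsection*{Separable parameters.}

The matrices in \eqref{eq:defs} are block diagonal along the components. The rows and the columns of $G_\tau$ and $Z_\tau$ belong to $V$. If $V_C=\{0\}$, the blocks of $G_\tau$, $Z_\tau$ and $\Pi_\tau$ on $C$ vanish. If $V_C=\RR u$ with $u\ne0$, they are multiples of $uu^\top$, and that of $\Pi_\tau$ is not null. So \eqref{eq:criterion} holds for all $\tau<m_{\min}$, and Lemma~\ref{lem:positive} proves item~1.

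\subsubsection*{A class with more than $2(d-r)+2$ elements is infinite.}

Let $n=d-r$, let $P_V$ be the orthogonal projector onto $V$, and let the columns of $W$ form an orthonormal basis of $V^\perp$. Put
\[
\Omega_\tau=W(W^\top MW-\tau I_n)^{-1}W^\top,\qquad q(\tau)=\det(W^\top MW-\tau I_n),
\]
with $\Omega_\tau=0$ and $q=1$ if $n=0$. The polynomial $q$ has no root below $m_{\min}$. We have $R_\tau\Pi_\tau+\Omega_\tau(M-\tau I_d)=I_d$, as one checks on each of the complementary subspaces $R_\tau V$ and $V^\perp$. Multiplying on the right by $P_V$ and by $R_\tau$ gives $R_\tau\Pi_\tau=P_V-\Omega_\tau MP_V$ and $R_\tau-R_\tau\Pi_\tau R_\tau=\Omega_\tau$. Hence
\begin{equation}\label{eq:rational}
\begin{gathered}
G_\tau=A(P_V-\Omega_\tau MP_V),\qquad \Pi_\tau=(M-\tau I_d)(P_V-\Omega_\tau MP_V),\\
Z_\tau=BG_\tau+G_\tau B-AA^\top-\tau A\Omega_\tau A^\top .
\end{gathered}
\end{equation}
So $qG$ and $qZ$ are polynomials of degree at most $n$, and $q\Pi$ is a polynomial of degree at most $n+1$. The rows of $Z$ and $\Pi$ indexed by sources vanish. Thus \eqref{eq:criterion} is equivalent to
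\[
q\,(G-G^\top)=0,\qquad q^2\,(Z_{ij}\Pi_{ii}-Z_{ii}\Pi_{ij})=0\quad(i\in\cI,\ 1\le j\le d),
\]
which are polynomial equations in $\tau$ of degree at most $2n+1$. If $[\theta]$ has more than $2n+2$ elements, these equations have more than $2n+1$ common roots. Then \eqref{eq:criterion} holds for all $\tau<m_{\min}$, and $[\theta]$ is infinite by Lemma~\ref{lem:positive}.

\subsubsection*{An infinite class consists of separable parameters.}

By Lemma~\ref{lem:invariants}, it suffices to show that one element of the class is separable. We choose an element $\theta$ whose noise level is not the largest in the class. Its graph is saturated by Theorem~\ref{thm:nonparametric}, and \eqref{eq:criterion} holds for all $\tau<0$ by the previous step.

Let $\tau\to-\infty$ in \eqref{eq:rational}. Since $|\tau|\Omega_\tau\to I_d-P_V$, we get
\[
G_\tau\to AP_V,\qquad \Pi_\tau/|\tau|\to P_V,\qquad Z_\tau\to BAP_V+AP_VB-AP_VA^\top .
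\]
In particular $AP_V$ is symmetric. Using $P_VA=A$ and $P_VB=BP_V$, we then have
\begin{equation}\label{eq:square}
BAP_V+AP_VB-AP_VA^\top=(B^2-K^2)P_V .
\end{equation}
As $(P_V)_{ii}>0$ for $i\in\cI$, the matrix $|\tau|E_\tau$ converges to a diagonal matrix $E_\infty$. Passing to the limit in $Z_\tau=E_\tau\Pi_\tau$ shows that $K^2$ coincides on $V$ with the diagonal matrix $B^2-E_\infty$. The restriction of $K$ to $V$ is symmetric with positive eigenvalues, so it is a real polynomial in its square. Hence $K$, and therefore $A=B-K$, coincides on $V$ with a diagonal matrix. In other words, there is a diagonal matrix $L$ such that
\begin{equation}\label{eq:L}
Av=Lv\qquad\text{for all }v\in V .
\end{equation}

Suppose that $\dim V_C\ge2$ for some component $C$. The vector $u=\sum_{j\in C}Ae_j$ lies in $V_C$ and is positive on $C\cap\cI$. Pick $w\in V_C$ that is not proportional to $u$ and has a positive coordinate. Let $x$ be the largest number such that $v=u-xw$ is nonnegative. Then $v\ne0$, its support is contained in $C\cap\cI$, and $v_i=0$ for some $i\in C\cap\cI$. Saturation gives $(Av)_i>0$, whereas \eqref{eq:L} gives $(Av)_i=0$. This contradiction shows that $\theta$ is separable.

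Item~2 follows from the last two steps, since a parameter that is not separable has $r\ge2$.

\subsubsection*{Regular parameters.}

If $V=\RR^\cI$, then $P_V$ is diagonal, $\Pi_\tau=(M-\tau I_d)P_V$, $G_\tau=AP_V$ and $\Omega_\tau=R_\tau(I_d-P_V)$. The first equation in \eqref{eq:criterion} says that the submatrix $K_\cI=(K_{ij})_{i,j\in\cI}$ is symmetric. If it is not, $[\theta]=\{\theta\}$. If it is, \eqref{eq:rational} and \eqref{eq:square} give $Z_\tau=(B^2-K^2)P_V-A(I_d-P_V)MR_\tau A^\top$, and the second equation becomes
\begin{equation}\label{eq:regular}
(K_\cI^2)_{ij}+\sum_{k\notin\cI}\frac{m_k}{m_k-\tau}A_{ik}A_{jk}=0\qquad\text{for all distinct }i,j\in\cI .
\end{equation}
If some source excites two subprocesses $i$ and $j$, the left-hand side is strictly increasing in $\tau<m_{\min}$. There is then at most one solution, and $[\theta]$ has at most two elements.

Otherwise, \eqref{eq:regular} says that $K_\cI^2$ is diagonal. The matrix $K_\cI$ represents the restriction of $K$ to $V$, so it is positive definite, and it must be diagonal too. Each source has at most one child, so each component then contains at most one vertex of $\cI$, and $\theta$ is separable. As this is excluded, \eqref{eq:regular} has no solution. This proves item~3.

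Finally, if $r=d$, then $\theta$ is regular and has no source. It is separable if and only if every component is a single vertex, that is if and only if $\alpha$ is diagonal. \qed

\section{Proof of Proposition~\ref{prop:many}}\label{app:many}

Take $B=I_d$. The vertices are a source $0$ and two groups of $n$ vertices. The source has mean intensity $m_0$, and the $i$th vertex of either group has mean intensity $m_i$. Each vertex of a group is excited by the source with weight $z>0$, and by the $i$th vertex of the other group with weight $w_i>0$. There is no other edge.

The space $V$ is spanned by the indicator vectors $u_1,u_2$ of the two groups. With $g(\tau)=\sum_{i=1}^n(m_i-\tau)^{-1}$ and $p(\tau)=\sum_{i=1}^nw_i(m_i-\tau)^{-1}$, we find
\[
\Pi_\tau=\frac{u_1u_1^\top+u_2u_2^\top}{g},\qquad G_\tau=\frac pg\,(u_1u_2^\top+u_2u_1^\top),\qquad G_\tau R_\tau A^\top=p^2\,\Pi_\tau .
\]
So $G_\tau$ is symmetric. The matrix $Z_\tau$ is a symmetric combination of the $u_au_b^\top$, in which $u_1u_2^\top$ has coefficient $2p/g-z^2m_0/(m_0-\tau)$. Therefore \eqref{eq:criterion} is equivalent to
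\begin{equation}\label{eq:many}
2(m_0-\tau)p(\tau)-z^2m_0\,g(\tau)=0 .
\end{equation}

Fix $\lambda_0>0$, distinct $m_1,\dots,m_n>0$ and distinct $\tau_1,\dots,\tau_n\in(-\lambda_0,0)$, and expand
\[
\prod_{i=1}^n\frac{\tau_i-\tau}{m_i-\tau}=1+\sum_{i=1}^n\frac{\rho_i}{m_i-\tau}.
\]
For $m_0>\max_{i\ge1}m_i$, define $\zeta$ by $\sum_{i=1}^n(\rho_i+\zeta)/(m_0-m_i)=1$. Since $\zeta\to\infty$ as $m_0\to\infty$, we may fix $m_0$ such that $\zeta>\max_i|\rho_i|$. For $\varepsilon>0$, set
\[
w_i=\frac{\varepsilon(\rho_i+\zeta)}{2(m_0-m_i)},\qquad z=\sqrt{\varepsilon\zeta/m_0}.
\]
Writing $m_0-\tau=(m_0-m_i)+(m_i-\tau)$ shows that the left-hand side of \eqref{eq:many} equals $\varepsilon\prod_i(\tau_i-\tau)/(m_i-\tau)$. Its roots are exactly $\tau_1,\dots,\tau_n$.

As $\varepsilon\to0$, we have $A\to0$ while $\Pi_\tau$ does not change. So $\mu=(I_d-A)m$ is positive for small $\varepsilon$, and $\theta\in\Theta$. At each $\tau=\tau_i$ we have $E_\tau\to0$, $A'\to0$ and $\mu'\to m-\tau\mathbf 1>0$. Moreover $\alpha'\ge0$ for small $\varepsilon$ by Lemma~\ref{lem:positive}. By Theorem~\ref{thm:class}, $[\theta]$ has exactly $n+1$ elements. \qed

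\section{Proof of Proposition~\ref{prop:asymptotics}}\label{app:asymptotics}

Write $\ff_\theta=\ff^N_\theta$ and $\mathcal A_T(\Phi)=T^{-1}\sum_{k=1}^{\lfloor\bar\nu T\rfloor}\Tr\bigl(\Phi(\nu_k)\mathbf I^T(\nu_k)\bigr)$. We use the following result \citep[Theorem~3.1]{Tang2026}. Let $(\Phi_\theta)$ be a uniformly bounded family of continuous Hermitian matrix functions, indexed by a compact subset of a Euclidean space and H\"older in $\theta$ for the uniform norm. Then, for the periodogram of any stationary multivariate Hawkes process, $\sqrt T\bigl(\mathcal A_T(\Phi_\theta)-\EE\mathcal A_T(\Phi_\theta)\bigr)$ converges weakly, in the space of bounded functions of $\theta$, to a tight centred Gaussian process.

This result also holds for $N$. Indeed $(H,P)$ is a Hawkes process of dimension $2d$, and it suffices to use the weights $(I_d\ I_d)^\top\Phi_\theta\,(I_d\ I_d)$. It applies to $\ff_\theta^{-1}$ and to its derivatives in $\theta$. These are smooth in $\theta$, uniformly in $\nu$, because $\ff_\theta\succeq\lambda_0I_d$ and the eigenvalues of $K$ have positive real parts.

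The mean of $J_T$ vanishes at $\nu_k$ for $k\ge1$, so
\[
\EE\,\mathbf I^T(\nu_k)=M+\lambda_0I_d+\int_{-T}^T\Bigl(1-\frac{|t|}T\Bigr)c(t)\,\e^{-2\pi\iu\nu_kt}\dd t=\ff_{\theta^\star}(\nu_k)+O(1/T)
\]
uniformly in $k$, since $c$ decays exponentially. The Riemann sums also have errors $O(1/T)$. Hence $\ell_T$ converges in probability, uniformly on $\Theta_0$, to the continuous function
\[
\mathcal L(\theta)=-\int_0^{\bar\nu}\bigl\{\log\det\ff_\theta+\Tr(\ff_\theta^{-1}\ff_{\theta^\star})\bigr\}\,\dd\nu .
\]
The inequality $x-\log x\ge1$, applied to the eigenvalues of $\ff_\theta^{-1}\ff_{\theta^\star}$, shows that $\mathcal L$ is maximal exactly when $\ff_\theta=\ff_{\theta^\star}$ on $[0,\bar\nu]$. These functions are rational, so this means that $\theta\in[\theta^\star]=\{\theta^\star\}$. Consistency follows by compactness.

In the same way, $\nabla^2\ell_T$ converges in probability to $\nabla^2\mathcal L$, uniformly near $\theta^\star$. By the Cram\'er--Wold device, $\sqrt T\,\nabla\ell_T(\theta^\star)$ has a centred Gaussian limit. A Taylor expansion of $\nabla\ell_T(\hat\theta_T)=0$ gives the second assertion, provided that $\nabla^2\mathcal L(\theta^\star)$ is invertible.

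To prove this, let a dot denote the derivative at $\theta^\star$ in a direction $x$. We have
\[
-x^\top\nabla^2\mathcal L(\theta^\star)\,x=\int_0^{\bar\nu}\Tr\Bigl[\bigl(\ff_{\theta^\star}^{-1/2}\,\dot\ff\,\ff_{\theta^\star}^{-1/2}\bigr)^2\Bigr]\dd\nu\ge0 .
\]
If this vanishes, the rational function $\dot\ff$ is null, so $\dot c=0$. Differentiating $\partial_tc=-Kc$ gives $\dot Kc=0$ on $(0,\infty)$, hence $\dot K=0$ because $r=d$. Differentiating \eqref{eq:polynomial} with $\Lambda=\lambda_0I_d$ then gives
\[
\dot M+\dot\lambda_0I_d=0,\qquad \dot\lambda_0(K^\top-K)=0,\qquad 2B\dot BM+B^2\dot M+\dot\lambda_0KK^\top=0 .
\]
If $\dot\lambda_0\ne0$, then $K$ is symmetric and positive definite with a diagonal square. So $K$ and $\alpha$ are diagonal, which contradicts the identifiability of $\theta^\star$. Hence $\dot\lambda_0=0$, $\dot M=0$ and $\dot B=0$. Since $\theta$ is a smooth function of $(M,B,K,\lambda_0)$, we conclude that $x=0$. \qed

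\end{document}
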